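# A Short Proof of an Eaves Type Theorem for Quadratic Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

Nghi [J. Convex Analysis 28 (2021) 1073–1086] proved an Eaves type theorem for minimizing a ratio of quadratic functions, with positive denominator, under finitely many convex quadratic constraints. We prove all four parts of this theorem by a simpler method. The weakly asymptotically linear sets, truncated problems and least norm solutions of the original argument are replaced by the ratio test of linear programming and a count of active constraints. When the feasible set contains no line, the same proof gives existence under a weaker hypothesis, which asks for at most one suitable direction at each feasible point.

*Keywords:* Quadratic fractional program, Eaves Theorem, existence of minimizers, active constraint, ratio test.

*2020 Mathematics Subject Classification:* 90C32, 90C20, 90C26.

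## 1. Introduction

We study the quadratic fractional programming (QFP) problem

$$(P)\qquad \text{minimize}\quad f(x):=\frac{f_1(x)}{f_2(x)}\quad\text{subject to}\quad x\in\mathcal F:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i\in I\},$$

in which $I=\{1,\dots,m\}$ and

$$f_j(x)=\tfrac12x^TA_jx+a_j^Tx+\alpha_j,\qquad g_i(x)=\tfrac12x^TB_ix+b_i^Tx+\beta_i .$$

All matrices are real and symmetric, each $B_i$ is positive semidefinite, and $f_2>0$ on $\mathcal F$.

Frank and Wolfe [6] showed that a quadratic function attains its infimum on a nonempty polyhedron whenever that infimum is finite. Eaves [5] expressed solvability through two sign conditions on recession directions. Convex quadratic constraints were treated in [7, 10, 14], and a polyhedron with one additional convex polynomial constraint in [9]. Lara [8] considered ratios with an affine denominator. For $(P)$ itself, an Eaves type theorem is due to Nghi [11, Theorem 4.1], and we know of no other proof of it.

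The proof in [11] minimizes $f$ on larger and larger balls and selects a least norm minimizer in each. It then shows that these points stay bounded by moving them backwards along their asymptotic direction. This is the least norm method of asymptotic analysis (see [1, 10]), to which Bertsekas and Tseng [2] gave a particularly short form.

In this paper, we use a finite argument instead. Among the feasible points that are no worse than a given one, take a point with the most active constraints. If these constraints are kept active, the sublevel set of this point is bounded, since otherwise one ratio test would activate a further constraint. There are only finitely many active sets, so the Weierstrass theorem finishes the proof.

The ingredients are classical. Enlarging the active set without raising the cost is the usual way to find an optimal vertex of a linear program [3, Section 2.6]. For quadratic programs on polyhedra, reduction to the boundary goes back to [6]; see [12] for more general objectives. Plutenko [13] recently used facets, and a splitting into orthants as we do, for linearly constrained quadratic programs over ordered fields. The function $f_1-\lambda f_2$ is the standard device of Dinkelbach [4]. Our contribution is to show that the linear programming argument suffices for the theorem of [11], despite the fractional objective and the nonlinear constraints.

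Section 2 fixes the notation and Section 3 contains two short lemmas. The theorem is proved in Section 4, where we also compare the two methods. Section 5 applies the same proof under a weaker hypothesis.

## 2. Preliminaries

Throughout, $\mathcal F$ is nonempty. We write $G$ for the solution set of $(P)$ and put $\alpha:=\inf_{\mathcal F}f$. Let $I_0:=\{i\in I:B_i=0\}$ and $I_1:=I\setminus I_0$.

For $\lambda\in\mathbb R$, let $q_\lambda:=f_1-\lambda f_2$. Since $f_2>0$ on $\mathcal F$,

$$q_\lambda(z)\ \text{ and }\ f(z)-\lambda\ \text{ have the same sign for every } z\in\mathcal F. \tag{1}$$

For $x,h\in\mathbb R^n$ and $t\in\mathbb R$, expansion gives

$$q_\lambda(x+th)=q_\lambda(x)+t\big(A_1x+a_1-\lambda(A_2x+a_2)\big)^Th+\tfrac12t^2h^T(A_1-\lambda A_2)h, \tag{2}$$

$$g_i(x+th)=g_i(x)+t\,b_i^Th\qquad\text{if } B_ih=0. \tag{3}$$

The *recession cone* $\mathcal F^\infty$ consists of all $h$ such that $x+th\in\mathcal F$ for every $x\in\mathcal F$ and $t\ge0$. It has the well-known description (see [7])

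$$\mathcal F^\infty=\{h\in\mathbb R^n: B_ih=0,\ b_i^Th\le0\ \ \forall i\in I\}. \tag{4}$$

Indeed, if $g_i(x+th)\le0$ for all $t\ge0$, then $h^TB_ih\le0$. Hence $B_ih=0$ by semidefiniteness, and $b_i^Th\le 0$ by (3). The reverse inclusion follows from (3).

For $x\in\mathcal F$ and $J\subset I$, define

$$L(x):=\{z\in\mathcal F:f(z)\le f(x)\},\qquad K(x):=\{h\in\mathcal F^\infty:h^T(A_1-f(x)A_2)h\le0\},$$

$$J(x):=\{i\in I:g_i(x)=0\},\qquad \mathcal F_J:=\{z\in\mathcal F:g_i(z)=0\ \ \forall i\in J\}.$$

The sets $L(x)$ and $\mathcal F_J$ are closed, and $\mathcal F_\emptyset=\mathcal F$.

## 3. Active constraints

The first lemma obtains a direction from an unbounded sublevel set by the usual normalization.

**Lemma 3.1.** *Let $y\in\mathcal F$ and $J\subset I$. If $\mathcal F_J\cap L(y)$ is unbounded, then there is a nonzero $h\in K(y)$ with $b_i^Th=0$ for all $i\in J\cap I_0$.*

**Proof.** Take $z^k\in\mathcal F_J\cap L(y)$ with $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to h$, so that $\|h\|=1$. Divide $q_{f(y)}(z^k)\le0$ and $g_i(z^k)\le0$ by $\|z^k\|^2$. In the limit, $h^T(A_1-f(y)A_2)h\le0$ and $h^TB_ih\le0$, whence $B_ih=0$. Moreover,

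$$b_i^Tz^k+\beta_i\le g_i(z^k)\le0,$$

with equality throughout if $i\in J\cap I_0$. Dividing by $\|z^k\|$ gives $b_i^Th\le0$ in the limit, with equality if $i\in J\cap I_0$. By (4), $h\in K(y)$. □

The second lemma is the ratio test.

**Lemma 3.2.** *Suppose that $\mathcal F$ contains no line. Let $y\in\mathcal F$, and let a nonzero $h\in K(y)$ satisfy*

$$b_i^Th=0\ \ \forall i\in J(y),\qquad \big(A_1y+a_1-f(y)(A_2y+a_2)\big)^Th\ge0. \tag{5}$$

*Then some $y'\in L(y)$ has more active constraints than $y$.*

**Proof.** The line $y+\mathbb Rh$ is not contained in $\mathcal F$, so (3) and (4) give $b_i^Th<0$ for some $i$. Put

$$t:=\min\Big\{\frac{g_i(y)}{b_i^Th}:\ b_i^Th<0\Big\}\ge0,\qquad y':=y-th.$$

Then $g_i(y')=g_i(y)-t\,b_i^Th\le0$ for all $i\in I$. Equality holds for $i\in J(y)$. It also holds for an index attaining the minimum, and this index lies outside $J(y)$ by (5).

Now expand $q_{f(y)}(y-th)$ by (2). The first term is zero, the second is nonpositive by (5), and the third is nonpositive because $h\in K(y)$. By (1), $f(y')\le f(y)$. □

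## 4. The Eaves type theorem

Following [11], we say that a cone $K\subset\mathcal F^\infty$ satisfies $(H)$ if

$$(H)\qquad b_i^Th=0\quad\forall h\in K,\ \forall i\in I_1 .$$

The next statement is [11, Theorem 4.1] with two small gains. The denominator need not be bounded away from zero, and in (c) the nonemptiness of $G$ is a conclusion rather than an assumption.

**Theorem 4.1.** *Let $\mathcal F\ne\emptyset$ and $f_2>0$ on $\mathcal F$.*

(a) *Problem $(P)$ has a solution if, for every $x\in\mathcal F$, the cone $K:=\{h\in\mathcal F^\infty:h^T(A_1-f(x)A_2)h=0\}$ satisfies $(H)$ and*

$$h^T(A_1-f(x)A_2)h\ge0\quad\forall h\in\mathcal F^\infty, \tag{6}$$

$$\big(A_1x+a_1-f(x)(A_2x+a_2)\big)^Th\ge0\quad\forall h\in K. \tag{7}$$

(b) *Problem $(P)$ has a solution if, for every $x\in\mathcal F$, the cone $K:=K(x)$ satisfies $(H)$ and (7).*

(c) *The set $G$ is nonempty and compact if, for some $x\in\mathcal F$,*

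$$h^T(A_1-f(x)A_2)h>0\quad\forall h\in\mathcal F^\infty\setminus\{0\}.$$

(d) *If $\alpha>-\infty$, then $h^T(A_1-\alpha A_2)h\ge0$ for every $h\in\mathcal F^\infty$. Whenever equality holds for such an $h$,*

$$\big(A_1x+a_1-\alpha(A_2x+a_2)\big)^Th\ge0\quad\forall x\in\mathcal F.$$

**Proof.** (a) Under (6), the cone $K$ equals $K(x)$. Thus (a) is a special case of (b).

(b) It suffices to minimize $f$ on each nonempty intersection of $\mathcal F$ with one of the $2^n$ closed orthants. Passing to such an intersection adds only affine constraints. This leaves $I_1$ unchanged and, by (4), can only shrink the cones $K(x)$, so the hypotheses persist. We may therefore assume that $\mathcal F$ contains no line.

Given $x\in\mathcal F$, choose $y\in L(x)$ with the largest number of active constraints, and put $J:=J(y)$. Suppose that $\mathcal F_J\cap L(y)$ is unbounded, and take $h$ from Lemma 3.1. Then $b_i^Th=0$ for $i\in J\cap I_0$ by that lemma and for $i\in J\cap I_1$ by $(H)$. Together with (7) at $y$, this gives (5), and Lemma 3.2 contradicts the choice of $y$.

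Hence $\mathcal F_J\cap L(y)$ is compact. It contains $y$, so $f$ attains its minimum over $\mathcal F_J$, and this minimum is at most $f(y)\le f(x)$.

Pick one minimizer from each of the finitely many sets $\mathcal F_J$ on which $f$ has a minimizer. We have shown that, for every $x\in\mathcal F$, one of the picked points has value at most $f(x)$. The best of them solves $(P)$.

(c) The assumption says that $K(x)=\{0\}$. By Lemma 3.1 with $J=\emptyset$, the set $L(x)$ is compact. Since $G$ is the set of minimizers of $f$ on $L(x)$, it is nonempty and compact.

(d) Let $x\in\mathcal F$ and $h\in\mathcal F^\infty$. By (1), the polynomial $t\mapsto q_\alpha(x+th)$ is nonnegative for $t\ge0$. Its coefficient of $t^2$ is therefore nonnegative, and if that coefficient vanishes, the coefficient of $t$ is nonnegative. By (2), these are the two assertions. □

**Remark 4.2.** In [11], the quantifier on $x$ in (a) and (b) is printed in front of the whole implication. The proof there uses the hypotheses at all feasible points, as stated above, and one point would not suffice. For example, $f(x)=x_1x_2$ on $[-1,1]\times[0,\infty)$ satisfies the hypotheses of (a) and (b) at the origin but is unbounded below.

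**Remark 4.3.** The existence proof in [11] can be shortened by using nested sublevel sets instead of balls, as in [2]. Even in that form, it needs the computation of Lemma 3.1, a comparison of objective values along $h$, and four further steps:

1. the selection of least norm points $x^k$ in an infinite family of auxiliary sets;
2. a proof that $x^k-th$ is feasible for all large $k$, which is the weak asymptotic linearity of [11, Theorem 3.4];
3. the estimate $\|x^k-th\|<\|x^k\|$;
4. a second passage to the limit, to obtain a solution from $\{x^k\}$.

None of these four steps occurs above. They are replaced by finite operations: splitting into orthants, one ratio test at one point, and comparing finitely many values.

Step 2 also needs more care than it receives in [11]. Equation (2) of that paper asserts that $b_i^Th=0$ for all affine constraints, which fails for $\mathcal F=[0,\infty)$ and $x^k=k$. The gap can be filled by noting that $g_i(x^k)\to-\infty$ when $i\in I_0$ and $b_i^Th<0$. In our proof, these are the constraints that determine the step length.

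## 5. Application to existence under a weaker hypothesis

Parts (a) and (b) of Theorem 4.1 impose conditions on a whole cone, whereas Lemma 3.2 needs a single direction. That direction does not have to be the one produced by Lemma 3.1. For $y\in\mathcal F$, put

$$T(y):=\{h\in K(y):b_i^Th=0\ \ \forall i\in J(y)\cap I_0\}.$$

**Theorem 5.1.** *Let $\mathcal F$ be nonempty and contain no line, and let $f_2>0$ on $\mathcal F$. Suppose that, for every $y\in\mathcal F$ with $T(y)\neq\{0\}$, at least one nonzero $h\in K(y)$ satisfies (5). Then $(P)$ has a solution.*

**Proof.** Given $x\in\mathcal F$, choose $y$ and $J$ as in the proof of Theorem 4.1(b). If $\mathcal F_J\cap L(y)$ were unbounded, Lemma 3.1 would give $T(y)\ne\{0\}$. The hypothesis and Lemma 3.2 would then contradict the choice of $y$. Thus $f$ attains a minimum over $\mathcal F_J$ that is at most $f(x)$. As before, the least of the finitely many attained minima is the minimum over $\mathcal F$. □

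For sets without lines, the hypothesis of Theorem 4.1(b) implies that of Theorem 5.1, since every $h\in T(y)$ then satisfies (5). The converse fails.

**Example 5.2.** Let

$$f(x)=\frac{x_2^2+x_3}{x_2^2+1},\qquad \mathcal F=\{x\in\mathbb R^3:x_1^2-x_2\le0,\ -x_3\le0\}.$$

Here $\mathcal F^\infty=\{(0,h_2,h_3):h_2,h_3\ge0\}$, the set $\mathcal F$ contains no line, and

$$h^T(A_1-\lambda A_2)h=2(1-\lambda)h_2^2.$$

At $x=(0,0,1)$ we have $f(x)=1$, so the cones in Theorem 4.1(a) and (b) both equal $\mathcal F^\infty$. The direction $(0,1,0)$ violates $(H)$, and neither part applies.

Now let $y\in\mathcal F$. If $y_3>0$, then $h=(0,0,1)$ lies in $K(y)$ and satisfies (5). If $y_3=0$, then $f(y)<1$, and hence $T(y)=\{0\}$. Thus Theorem 5.1 applies. □

## 6. Conclusions

The Eaves type theorem of [11] follows from one normalization argument (Lemma 3.1), one ratio test (Lemma 3.2) and the finiteness of the family of active sets. The only existence result used is the Weierstrass theorem. Condition $(H)$ enters once, to keep the active nonlinear constraints active during the ratio test. For feasible sets without lines, this leads to a weaker sufficient condition (Theorem 5.1).
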